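# Learning Quantum Hamiltonians from Few-Body Correlations at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Hamiltonian from copies of its Gibbs state is the quantum version of learning a graphical model. At low temperature and beyond one dimension, the known efficient algorithms measure observables whose size grows with the required precision. We show that observables of bounded size suffice for two families of models. For the Sachdev–Ye–Kitaev (SYK) model at any fixed temperature, a singular vector of a matrix of constant-order correlators gives the couplings up to one common factor. A further scalar estimate gives that factor, so the model is learnable in polynomial time. The previous algorithmic guarantee was quasi-polynomial time at high temperature. For anisotropic spin models on lattices of any dimension, with a known reference coefficient near each site, $O(\varepsilon^{-2}\log n)$ copies suffice, using only non-adaptive single-qubit measurements. This rate is optimal. Both results rest on a secant inequality anchored at the true Hamiltonian.

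## 1 Introduction

A quantum system in thermal equilibrium is described by a Gibbs state
$$\rho=\frac{e^{-G}}{Z},\qquad G=H(\theta^*),\qquad H(\theta)=\sum_a\theta_a\Gamma_a,\qquad Z=\operatorname{Tr}e^{-G}.$$
The few-body operators $\Gamma_a$ are known, and the inverse temperature is absorbed into $\theta^*$. The learner receives copies of $\rho$ and must estimate $\theta^*$. Equivalently, it must train a well-specified, fully visible quantum Boltzmann machine.

The expectations of the $\Gamma_a$ determine $\theta^*$, but the general method for inverting them takes exponential time (Anshu et al., 2021). Efficient low-temperature algorithms use larger observables. Chen, Anshu and Nguyen (2025) ask whether near-optimal sample and time complexity is possible when measurements entangle only $O(1)$ sites. For dense random models, polynomial time is itself an obstacle. Anshu et al. (2026) learn the SYK model from polynomially many copies at every fixed temperature, but their algorithmic guarantee is quasi-polynomial time at high temperature. Both gaps lead to one question:

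<center><i>Can few-body correlations be turned into the Hamiltonian efficiently, at every temperature?</i></center>

Our starting point is an idea of Zhao (2022) in performative prediction. When the optimum is also a stable point, global convexity can be traded for a restricted secant inequality (RSI) that refers only to the optimum and its distribution. Here, deploying a guess $\theta$ means evolving the data under $H(\theta)$. The truth is stable because it leaves $\rho$ unchanged, and we prove the corresponding inequality.

In Section 3 we establish RSI for the SYK model and for lattice models. In Section 4 we derive the algorithms. They settle polynomial-time learnability of SYK at every fixed temperature. They also answer the question of Chen, Anshu and Nguyen affirmatively under two explicit assumptions. We do not resolve that question for worst-case lattice Hamiltonians.

## 2 Background

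### 2.1 Key concepts

**Learning from equilibrium identities.** Haah, Kothari and Tang (2024) give an optimal algorithm at high temperature. Bakshi et al. (2024) reach every fixed temperature in polynomial time for bounded-degree models. Narayanan (2024) improves their copy complexity to $m^6\varepsilon^{-O(\beta^2)}$, for $m$ terms at inverse temperature $\beta\ge1$, using observables of weight $O(\beta^2\log(1/\varepsilon))$.

On lattices, Chen, Anshu and Nguyen (2025) obtain $\widetilde O(\varepsilon^{-2}\log n)$ copies. Bergamaschi (2026) adds structure learning, and Yang (2026) improves the temperature dependence. Yang's measurements still act on balls of radius $O(\beta^2+\beta\log(1/\varepsilon))$. An optimal method with local Pauli measurements is known for chains (arXiv:2612.29316).

**Learning from stability.** Since $[G,\rho]=0$, the residual
$$\operatorname{res}_\theta(Y)=\operatorname{Tr}\big(\rho\, i[Y,H(\theta)]\big)$$
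vanishes at $\theta^*$ for every test operator $Y$. It is linear in $\theta$. Bairey, Arad and Lindner (2019), following Qi and Ranard (2019), proposed solving these linear equations, and our algorithms are versions of theirs. Their error estimates depend on a spectral gap of the linear system, which they study numerically. Our contribution is to prove that the system is well conditioned.

Bakshi et al. already use such equations, within a larger relaxation, to show that a candidate nearly commutes with $G$ in bounded-degree models. We need a localized form of this implication, and a form for dense random interactions.

### 2.2 Assumptions on the Hamiltonian

**The SYK model.** Let $n$ be even, and let $\gamma_1,\dots,\gamma_n$ be anticommuting Hermitian unitaries. Put $\Gamma_S=i^{|S|(|S|-1)/2}\prod_{j\in S}\gamma_j$, with the product in increasing order. For an even $q\ge4$ and $\beta>0$,
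$$G=\sigma\sum_{|I|=q}g_I\Gamma_I,\qquad \sigma^2=\beta^2n^{-(q-1)},$$
where $g$ has $m=\binom nq$ independent standard Gaussian entries. No further assumption is needed.

**Lattice models.** Qubits occupy a box in $\mathbb Z^D$ with $n\ge3$ sites, and
$$G=\sum_{\text{edges }ij}\boldsymbol\sigma_i^\top J_{ij}\boldsymbol\sigma_j+\sum_i h_i\cdot\boldsymbol\sigma_i .$$
Here $\boldsymbol\sigma_i$ is the vector of Pauli matrices at $i$. All coefficients are bounded in magnitude by a known $\beta\ge1$. Fix $\kappa\in(0,1]$.

**Assumption 1 (Anisotropy).** The three singular values of each $J_{ij}$ are at least $\kappa$ and differ pairwise by at least $\kappa$.

Lebesgue-almost every choice of couplings satisfies this for some $\kappa>0$.

**Assumption 2 (Reference).** Some coefficients of magnitude at least $\kappa$ are known. Every site is within distance $L\ge1$ of one of them.

A known applied field gives $L=1$. A single known coefficient, which only fixes the overall scale, gives $L\le n$. Let $\Theta$ be the affine space of parameters that agree with the known coefficients.

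### 2.3 Characterizing the residual

A *word* is a Pauli string or an operator $\Gamma_S$. We identify it with its set of nontrivial single-site letters, whose number is its *degree*. For an operator $O$, we write $\|O\|$ for the operator norm, and $|O|_2$, $|O|_\infty$ for norms of its coefficient vector in the basis of words. Define
$$\|O\|_\rho^2=\operatorname{Tr}(\rho\, O^\dagger O),\qquad \langle O,O'\rangle=\operatorname{Tr}(\rho^{1/2}O^\dagger\rho^{1/2}O').$$
Let $\operatorname{ad}O=[G,O]$ and $O(t)=e^{itG}Oe^{-itG}$. Decompose $O=\sum_\nu O_\nu$ with $\operatorname{ad}O_\nu=\nu O_\nu$. Then
$$O_\nu\rho^s=e^{s\nu}\rho^sO_\nu. \tag{1}$$
Let $\mu_O$ put mass $\|O_\nu\|_\rho^2$ at $\nu$. Distinct frequencies are orthogonal, so $\|f(\operatorname{ad})O\|_\rho^2=\int|f|^2d\mu_O$ and $\langle O,O\rangle=\int e^{-\nu/2}d\mu_O$.

Positive constants $c,C$ depend only on $q$ or $D$ and may change between lines.

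The next identity is the one behind Bogoliubov's inequality (see Dyson, Lieb and Simon, 1978).

**Lemma 1.** Let $X_\theta=i[G,H(\theta)]$ and $\psi(\nu)=\sinh(\nu/2)/(\nu/2)$. Then $\operatorname{res}_\theta(Y)=\langle X_\theta,\psi(\operatorname{ad})Y\rangle$ for every $Y$. In particular,
$$\operatorname{res}_\theta(X_\theta)\ge\max\Big\{\langle X_\theta,X_\theta\rangle,\ \frac{\|X_\theta\|_\rho^2}{1+2\|G\|}\Big\}. \tag{2}$$

*Proof.* Take $Y=Y_\nu$ and put $z=\operatorname{Tr}(\rho H(\theta)Y)$. By (1), $\operatorname{res}_\theta(Y)=-i(1-e^{-\nu})z$ and $\langle X_\theta,Y\rangle=-i\nu e^{-\nu/2}z$. This proves the identity. For (2), use $\psi\ge1$ and $(1-e^{-\nu})/\nu\ge1/(1+|\nu|)$, together with $|\nu|\le2\|G\|$. ∎

## 3 Beyond convexity of the log-partition function

### 3.1 A secant inequality anchored at the truth

Evolving $\rho$ under $H(\theta)$ for time $\pm t$, with a random sign, changes the mean of $\Gamma_a$ by $-\tfrac{t^2}{2}F_a(\theta)+O(t^4)$, where
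$$F_a(\theta)=\operatorname{Tr}\big(\rho\,[H(\theta),[H(\theta),\Gamma_a]]\big).$$
The field $F$ measures the shift caused by deploying $\theta$. Expanding the commutators gives
$$F(\theta)\cdot(\theta-\theta^*)=\operatorname{res}_\theta(X_\theta)\ge0. \tag{3}$$

As in Zhao's conditions, one end of the secant is pinned at the optimum, and only the state at the optimum appears. The Gibbs state of the guess is never needed.

Moreover, the test $X_\theta$ is a few-body operator. A quadratic lower bound on (3) therefore yields an *error bound*: small few-body residuals force $\theta$ to be close to the solution set.

### 3.2 Establishing RSI for the SYK model

**Theorem 2.** Fix $q$ and $\beta>0$, and let $n\ge n_0(q,\beta)$. With probability $1-O(n^{-1/3})$ over $g$, every $\theta$ satisfies
$$F(\theta)\cdot(\theta-\theta^*)\ge\alpha\operatorname{dist}(\theta,\mathbb R\theta^*)^2,\qquad \Big(\sum_Y\operatorname{res}_\theta(Y)^2\Big)^{1/2}\ge\alpha\operatorname{dist}(\theta,\mathbb R\theta^*).$$
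Here $\alpha=n^{-C(1+\beta^2)}$, and $Y$ ranges over even words of degree at most $2q-2$.

*Proof sketch.* A random-tensor estimate shows that only operators close to multiples of $G$ can nearly commute with $G$. It remains to show that $\rho$ cannot hide a few-body operator.

The couplings at one site have total magnitude of order $\beta n^{(q-1)/2}$, so the usual locality bounds fail. After Gaussian integration by parts, however, each coupling is replaced by its variance, and the variances at one site sum to $O(\beta^2)$. This gives exponential tails for the energy that a word can transfer, which suffices. Appendix A.2 has the proof.

### 3.3 Establishing RSI and a local error bound on lattices

Let $\mathcal T_r$ be the set of words supported in some ball of radius $r$.

**Theorem 3.** Under Assumptions 1 and 2, every $\theta\in\Theta$ satisfies
$$F(\theta)\cdot(\theta-\theta^*)\ge e^{-C\beta^2}|X_\theta|_\infty^2,\qquad \|\theta-\theta^*\|_\infty\le C\beta^3\kappa^{-4}L\,|X_\theta|_\infty. \tag{4}$$
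Furthermore, with $\varrho=\lceil C\beta(\beta^2+\log(1/\kappa))\rceil$ and $K=e^{C\varrho^D}$,
$$\|\theta-\theta^*\|_\infty\le KL\max_{P\in\mathcal T_\varrho}|\operatorname{res}_\theta(P)|. \tag{5}$$

*Proof sketch.* Testing with $X_\theta$ would lose a factor $n$. We instead build a test concentrated near the largest coefficient of $X_\theta$. The residual vanishes exactly at the truth, so truncating this test costs an amount proportional to the current error. A radius independent of the target accuracy is therefore enough. Appendix A.3 has the proof.

## 4 When do few-body correlations suffice for learning?

Throughout, $\varepsilon,\delta\in(0,1/2)$.

**Theorem 4 (SYK).** Fix $q$ and $\beta>0$, let $n\ge n_0(q,\beta)$, and put $N=n^{C(1+\beta^2)}\varepsilon^{-2}\log(1/\delta)$. With probability $1-O(n^{-1/3})$ over $g$, each of the following uses $N$ copies and succeeds with probability at least $1-\delta$.

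1. Non-adaptive measurements of words of degree at most $3q-4$, followed by one singular value decomposition, give a unit vector $v$ with $\|v-g/\|g\|_2\|_2\le\varepsilon$.
2. A quantum algorithm with expected running time $\operatorname{poly}(N)$ gives $\hat g$ with $\|\hat g-g\|_2\le\varepsilon$.

For the standard case $q=4$, part 1 uses correlators of order at most eight, at every temperature and accuracy. Under the Jordan–Wigner encoding these need only single-qubit measurements. Entangling operations are used only for the scalar $\|g\|_2$.

**Theorem 5 (Lattices).** Suppose Assumptions 1 and 2 hold. Measure every qubit of $N$ copies in an independent, uniformly random Pauli basis. Linear programming then gives $\|\hat\theta-\theta^*\|_\infty\le\varepsilon$, with probability at least $1-\delta$, in either of the following cases.

1. $N=e^{C\varrho^D}L^2\varepsilon^{-2}\log(n/\delta)$. For fixed $D,\beta,\kappa,L$, the total classical running time is $O(nN)$.
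2. $N=e^{C\beta^2}\kappa^{-8}L^2n^2\varepsilon^{-2}\log(n/\delta)$. Here only marginals on at most four qubits are used, and the running time is polynomial in $n$ and $N$.

Both proofs are in Appendix B.

**Example 1.** Take an XYZ model with position-dependent couplings satisfying Assumption 1, in a known nonzero field. At any fixed temperature and in any dimension, Theorem 5 learns it from $O(\varepsilon^{-2}\log n)$ copies, in time linear in the size of the data.

This rate cannot be improved around any interior instance of the class. Changing one of the $\Omega(n)$ unknown coefficients by $3\varepsilon$ costs $O(\varepsilon^2)$ in relative entropy. The Holevo and Fano inequalities then require $\Omega(\varepsilon^{-2}\log n)$ copies, whatever the measurements.

**Example 2.** In a classical Ising model, every diagonal candidate commutes with $G$ and has zero residual. Some noncommutativity, such as Assumption 1, is thus necessary for this method. Multiples of $\theta^*$ also have zero residual, which explains Assumption 2.

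## 5 Conclusion

A secant inequality at the true Hamiltonian turns exact few-body identities into stable estimators at every fixed temperature. It gives a polynomial-time learner for SYK, and an optimal rate with product measurements for anisotropic lattice models with local references. Two questions remain.

1. Can the overall scale be estimated efficiently at rate $\varepsilon^{-2}$ from product measurements alone?
2. Can the exponent of $n$ in Theorem 4 be made independent of $\beta$?

## References

- E. Anschuetz, C.-F. Chen, B. Kiani, R. King. Strongly interacting fermions are non-trivial yet non-glassy. arXiv, 2024.
- A. Anshu, S. Arunachalam, S. Chen, Y. Hwang. Learning SYK Hamiltonians. arXiv:2610.02178, 2026.
- A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- E. Bairey, I. Arad, N. Lindner. Learning a local Hamiltonian from local measurements. *Phys. Rev. Lett.*, 2019.
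- A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.
- T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074, 2026.
- S. Bravyi, M. Hastings, F. Verstraete. Lieb–Robinson bounds and the generation of correlations and topological quantum order. *Phys. Rev. Lett.*, 2006.
- C.-F. Chen, A. Anshu, Q. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706, 2025.
- C.-F. Chen, M. Kastoryano, A. Gilyén. An efficient and exact noncommutative quantum Gibbs sampler. arXiv, 2023.
- F. Dyson, E. Lieb, B. Simon. Phase transitions in quantum spin systems with isotropic and nonisotropic interactions. *J. Stat. Phys.*, 1978.
- J. Haah, R. Kothari, E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. *Nature Physics*, 2024.
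- H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
- S. Narayanan. Improved algorithms for learning quantum Hamiltonians, via flat polynomials. arXiv:2407.04540, 2024.
- X.-L. Qi, D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum*, 2019.
- N. Shiraishi. Proof of the absence of local conserved quantities in the XYZ chain with a magnetic field. *EPL*, 2019.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- T.-H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520, 2026.
- Y. Zhao. Optimizing the performative risk under weak convexity assumptions. arXiv, 2022.
- Optimal learning of quantum spin chains at any temperature. arXiv:2612.29316, 2026.

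## Appendix A. Proofs for Section 3

### A.1 Isolating one coefficient

**Lemma 6.** Let $X=\sum_Tx_T\Gamma_T$, with only even words in the Majorana case. For a nonempty word $S$, let $\mathcal S$ be the set of words $T\supseteq S$ contained in some word occurring in $X$. Then
$$|x_S|\le|\mathcal S|\max_A\|[X,A]\|_\rho,$$
where $A$ ranges over words supported inside the support of a member of $\mathcal S$.

*Proof.* Let $\Pi_TX=\sum_{T'\supseteq T}x_{T'}\Gamma_{T'}$. For one Majorana letter, this projection is $(X-\gamma_jX\gamma_j)/2$. For the Pauli letter $\sigma^1_j$, it is
$$(X+\sigma_j^1X\sigma_j^1-\sigma_j^2X\sigma_j^2-\sigma_j^3X\sigma_j^3)/4,$$
and similarly for the other letters.

Composing these maps gives $\Pi_TX=\sum_Ac_AAXA$ with $\sum|c_A|=1$ and $\sum c_A=0$. Since $AXA-X=A[X,A]$ and $A$ is unitary, $\|\Pi_TX\|_\rho\le\max_A\|[X,A]\|_\rho$.

Finally, inclusion–exclusion gives $x_S\Gamma_S=\sum_{T\in\mathcal S}(-1)^{|T|-|S|}\Pi_TX$, and $\|\Gamma_S\|_\rho=1$. ∎

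### A.2 Proof of Theorem 2

Put $k=2q-2$. Factors depending only on $q$ and $\beta$ are absorbed into powers of $n$. We work on the event $\|g\|_2/\sqrt m\in[3/4,3/2]$, which fails with probability $O(1/m)$. On it, $\|G\|\le n^C$.

**Lemma 7 (Energy transfer).** With probability at least $1-2/n$, all words $A$ of degree at most $k$ and all integers $\ell\ge1$ satisfy
$$\|\operatorname{ad}^\ell A\|_\rho\le n^C(b\ell)^\ell,\qquad b=32q(1+\beta^2).$$

*Proof.* We first compare $Z$ with its mean, using the anticommutation argument of Anschuetz et al. (2024). For $|S|=q-1$, the operators $\Gamma_{S\cup\{j\}}$ with $j\notin S$ anticommute pairwise. Their squared expectations therefore sum to at most one in any state. Summing over $S$ gives
$$\|\nabla_g\log Z\|_2^2=\sigma^2\sum_I(\operatorname{Tr}\rho\Gamma_I)^2\le\beta^2.$$
Gaussian concentration gives $\log\mathbb EZ\le\mathbb E\log Z+\beta^2/2$. It also gives $\log Z\ge\mathbb E\log Z-\beta\sqrt{2\log n}$ with probability at least $1-1/n$. On that event,
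$$\mathbb EZ\le ne^{\beta^2}Z. \tag{6}$$

Now expand the nested commutators:
$$Z\|\operatorname{ad}^\ell A\|_\rho^2=\sum_{\mathbf I}\theta^*_{I_1}\cdots\theta^*_{I_{2\ell}}\,f_{\mathbf I}(\theta^*),\qquad f_{\mathbf I}(\theta)=\operatorname{Tr}\big(e^{-H(\theta)}O_{\mathbf I}\big).$$
The operators $O_{\mathbf I}$ are deterministic, with norm at most $4^\ell$. Even words commute with words disjoint from them. So only *connected* sequences contribute, meaning that each $I_j$ meets $A$ or an earlier set.

Every mixed partial derivative of $f_{\mathbf I}$ at $\theta^*$ has magnitude at most $4^\ell Z$. Indeed, Duhamel's formula writes a derivative of order $r$ as $r!$ integrals over a simplex of volume $1/r!$. Hölder's inequality for Schatten norms bounds each integrand by $\|O_{\mathbf I}\|Z$.

Gaussian integration by parts writes $\mathbb E[\theta^*_{I_1}\cdots\theta^*_{I_{2\ell}}f_{\mathbf I}]$ as a sum over partitions of $[2\ell]$ into pairs and singletons. A pair $\{j,j'\}$ contributes $\sigma^2\mathbf 1[I_j=I_{j'}]$. A singleton $\{j\}$ applies $\sigma^2\partial_{I_j}$ to $f_{\mathbf I}$.

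Fix a partition with $p$ pairs, and hence $2\ell-p$ blocks. Choose each block's set at its first position. By connectedness there are at most $(k+2\ell q)n^{q-1}\le4q\ell n^{q-1}$ choices. There are at most $\binom{2\ell}{2p}(2\ell)^p$ such partitions. Thus
$$\mathbb E\big[Z\|\operatorname{ad}^\ell A\|_\rho^2\big]\le4^\ell\,\mathbb EZ\sum_{p=0}^\ell\binom{2\ell}{2p}(2\ell)^p(4q\beta^2\ell)^{2\ell-p}\le(b\ell/2)^{2\ell}\,\mathbb EZ.$$
Apply Markov's inequality with factor $n(n+1)^k2^\ell$, take a union bound over $A$ and $\ell$, and use (6). ∎

The next step adapts the splitting into small and large energy transfers used by Anshu et al. (2021).

**Lemma 8.** On the event of Lemma 7, every traceless even operator $X$ of degree at most $k$ satisfies $\|X\|_\rho\ge n^{-C(1+\beta^2)}|X|_2$.

*Proof.* Set $\Omega=eb\ell$. Let $f$ equal one on $[-\Omega,\Omega]$, vanish outside $[-\Omega-1,\Omega+1]$, and be linear in between. For a word $A$ of degree at most $k$, put $A'=f(\operatorname{ad})A$. Lemma 7 gives
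$$\|A-A'\|_\rho\le\Omega^{-\ell}\|\operatorname{ad}^\ell A\|_\rho\le n^Ce^{-\ell}.$$

Write $\varphi(\nu)=f(\nu)e^{\nu/2}=\int\hat\varphi(t)e^{i\nu t}dt$. By Cauchy–Schwarz and Plancherel,
$$\|\varphi(\operatorname{ad})A\|\le\int|\hat\varphi|\le\Big(\tfrac12\int(\varphi^2+\varphi'^2)\Big)^{1/2}\le3e^{\Omega/2}.$$
By (1), $A'\rho^{1/2}=\rho^{1/2}\,\varphi(\operatorname{ad})A$, so $\|XA'\|_\rho\le3e^{\Omega/2}\|X\|_\rho$. Also $\|AX\|_\rho=\|X\|_\rho$. Hence
$$\|[X,A]\|_\rho\le4e^{\Omega/2}\|X\|_\rho+\|X\|n^Ce^{-\ell}.$$
Lemma 6 and $\|X\|\le n^C|X|_\infty$ now give
$$|X|_\infty\le n^Ce^{\Omega/2}\|X\|_\rho+n^Ce^{-\ell}|X|_\infty.$$
Choose $\ell=O(\log n)$ so that the last coefficient is at most $1/2$, and use $|X|_2\le n^C|X|_\infty$. ∎

**Lemma 9 (No second conserved quantity).** With probability $1-O(n^{-1/3})$, every $u\perp g$ satisfies $|X_u|_2\ge c\beta\|u\|_2$.

*Proof.* Extend $g$ and $u$ to antisymmetric $q$-tensors. In this proof, capital indices are ordered tuples, $|\cdot|$ is the Euclidean tensor norm, and $\operatorname{Alt}$ is the projection onto antisymmetric tensors. Put $p=q-1$, which is odd and at least three.

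The part of $X_u$ of degree $2p$ comes from pairs of words sharing exactly one index. Its coefficient norm is a positive constant times $\sigma|\operatorname{Alt}z|$, where $z_{S,T}=\sum_ag_{aS}u_{aT}$. It suffices to prove $|\operatorname{Alt}z|^2\ge cn^p|u|^2$.

Group permutations by the number $r$ of indices exchanged between the two blocks of $z$. This gives
$$\binom{2p}{p}|\operatorname{Alt}z|^2=\sum_{r=0}^p(-1)^r\binom pr^2z_r, \tag{7}$$
where
$$z_r=\sum_V\sum_{(a,T),(a',S)}u_{aTV}\,M^{(r)}_{(a,T),(a',S)}\,u_{a'SV},\qquad M^{(r)}_{(a,T),(a',S)}=\sum_Wg_{aSW}g_{a'TW}.$$
Here $S,T$ have length $r$, and $V,W$ have length $p-r$.

*Fluctuations for $r<p$.* Regard $M=M^{(r)}$ as a bilinear function of two tensors. Let $g'$ be an independent copy of $g$, and put $g_\pm=(g\pm g')/\sqrt2$. These are independent, and
$$M(g,g)-M(g',g')=M(g_+,g_-)+M(g_-,g_+).$$
So Jensen's inequality gives $\mathbb E\|M-\mathbb EM\|\le2\,\mathbb E\|M(g,g')\|$.

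We may write $g=\sqrt{q!}\,\mathbb E[\zeta\mid\operatorname{Alt}\zeta]$, where $\zeta$ has independent standard Gaussian entries, and likewise for $g'$. By Jensen's inequality again, $\mathbb E\|M(g,g')\|\le q!\,\mathbb E\|M(\zeta,\zeta')\|$.

Now $M(\zeta,\zeta')=\sum_W\Xi_W\otimes\Xi_W'^{\top}$, with independent $n\times n^r$ Gaussian matrices. Put $d=\max(n,n^r)$. Given $\zeta$, this is a Gaussian matrix series with variance parameter $v\le d\sum_W\|\Xi_W\|^2$. A $d_1\times d_2$ Gaussian series has expected norm at most $\sqrt{2v\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). Since $\mathbb E\|\Xi_W\|^2\le Cd$,
$$\mathbb E\|M-\mathbb EM\|\le Cd\,n^{(p-r)/2}\sqrt{\log n}\le Cn^{p-1/2}\sqrt{\log n}.$$
With probability $1-O(n^{-1/3})$, all these fluctuations are at most $n^{p-1/8}$. We work on this event.

*The term $r=0$.* The matrix $\mathbb EM^{(0)}$ is $(1-o(1))n^p$ times the identity. Hence $z_0\ge(1-o(1))n^p|u|^2$.

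*The terms $0<r<p$.* Antisymmetry of $u$ lets us restrict to $a\notin T$ and $a'\notin S$. An entry of $\mathbb EM^{(r)}$ is then nonzero only if $a=a'$ and $S$ is a permutation of $T$. The restricted mean has norm at most $r!\,n^{p-r}$, so $|z_r|\le o(n^p)|u|^2$.

*The term $r=p$.* Put $B_{aa'}=\sum_Sg_{aS}u_{a'S}$. Then $z_p=\operatorname{tr}B^2\le|B|^2$, and $\operatorname{tr}B=0$ because $u\perp g$. For $y_{jS}=\sum_aB_{aj}g_{aS}$,
$$|B|^2=y\cdot u\le|\operatorname{Alt}y|\,|u|,\qquad q|\operatorname{Alt}y|^2=|y|^2-p\sum_{j,l,W}y_{jlW}y_{ljW}.$$
The bound on $M^{(0)}$ gives $|y|^2\le(1+o(1))n^p|B|^2$. The last sum is the quadratic form of $M^{(1)}$ at $B$. The form of $\mathbb EM^{(1)}$ at $B$ equals
$$(n-2)\cdots(n-p)\,\big(|B|^2-(\operatorname{tr}B)^2\big).$$
That sum therefore has magnitude $o(n^p)|B|^2$, and so $|B|^2\le(1/q+o(1))n^p|u|^2$.

Altogether, (7) is at least $(1-1/q-o(1))n^p|u|^2$. ∎

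*Proof of Theorem 2.* Adding a multiple of $\theta^*$ to $\theta$ does not change $X_\theta$. So Lemma 9 gives $|X_\theta|_2\ge c\beta\operatorname{dist}(\theta,\mathbb R\theta^*)$. By Lemma 8, inequality (2) and Cauchy–Schwarz,
$$n^{-C(1+\beta^2)}|X_\theta|_2^2\le\operatorname{res}_\theta(X_\theta)\le|X_\theta|_2\Big(\sum_Y\operatorname{res}_\theta(Y)^2\Big)^{1/2}.$$
Together with (3), this proves both claims. ∎

### A.3 Proof of Theorem 3

Write $\xi=|X_\theta|_\infty$. We begin with the longest terms of the commutator, as in proofs of non-integrability (Shiraishi, 2019).

**Lemma 10.** Under Assumption 1, for every $\theta$ and every site $y$ there is $\lambda\in\mathbb R$ with
$$|\theta_a-\lambda\theta_a^*|\le C\beta^2\kappa^{-3}(1+\operatorname{dist}(a,y))\,\xi\quad\text{for all }a.$$

*Proof.* Take a path $i$–$j$–$l$. Let $J,J'$ be its coupling matrices in $G$, and $V,V'$ those in $H(\theta)$, with rows indexed by the letter at $j$. The lattice has no triangles. So the coefficients of $X_\theta$ with support $\{i,j,l\}$ are the entries of
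$$-2\,(Je_s\times V'e_t-Ve_s\times J'e_t),\qquad s,t\in\{1,2,3\}.$$
Put $M=VJ^{-1}$, $M'=V'J'^{-1}$ and $\eta=\xi/\kappa^2$. For all unit vectors $x,x'$,
$$\|x\times M'x'-Mx\times x'\|\le C\eta.$$

Taking the inner product with $x$ and maximizing over $x'$ gives $\|x\times Mx\|\le C\eta$. Testing $x=e_s$ and $x=(e_s+e_t)/\sqrt2$ shows that $M$ is within $C\eta$ of a scalar matrix. The same holds for $M'$. Taking $x=e_1$ and $x'=e_2$ shows that the two scalars differ by at most $C\eta$.

Every edge $e$ lies on such a path. With $\lambda_e=\operatorname{tr}(V_e^\top J_e)/\operatorname{tr}(J_e^\top J_e)$, we obtain
$$\|V_e-\lambda_eJ_e\|\le C\beta\eta,\qquad|\lambda_e-\lambda_{e'}|\le C\eta\ \text{ for adjacent }e,e'. \tag{8}$$

Next fix $e=ij$. Let $Q_i,Q_j$ be the antisymmetric cross-product matrices of the fields of $\theta-\lambda_e\theta^*$ at $i,j$. Terms of $X_\theta=X_{\theta-\lambda_e\theta^*}$ with support $e$ arise only from commuting a field with a coupling on $e$. So (8) gives
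$$\|Q_iJ_e-J_eQ_j\|\le C\beta^2\eta.$$

Pass to singular bases of $J_e$, with singular values $d_1,d_2,d_3$. The $(s,t)$ and $(t,s)$ entries form a $2\times2$ linear system for $(Q_i)_{st}$ and $(Q_j)_{st}$. Its singular values are $|d_s\pm d_t|\ge\kappa$. Hence $\|Q_i\|,\|Q_j\|\le C\beta^2\eta/\kappa$.

Choose $\lambda=\lambda_e$ for an edge at $y$, and sum (8) along shortest paths. ∎

For a site $y$, let $E_r$ be the normalized partial trace onto the ball $B(y,r)$, and put $d_r(O)=\|O-E_rO\|$. We use the Lieb–Robinson bound in the following form (Bravyi, Hastings and Verstraete, 2006). If $O$ is supported in $B(y,j)$, then
$$d_r(O(t))\le C(j+1)^D\|O\|\,e^{v|t|-(r-j)},\qquad v=C\beta. \tag{9}$$

We also use an elementary fact. Let $V$ consist of words of diameter at most two, with $|V|_\infty\le1$. If $\|O\|\le M$ and $d_r(O)\le Me^{-ar}$ for all $r$, where $a\in\{1,\frac12\}$, then
$$\|[V,O]\|\le CM,\qquad d_r([V,O])\le CMe^{-ar/2}. \tag{10}$$
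To see this, write $O=E_0O+\sum_j(E_{j+1}-E_j)O$. The $j$th summand meets at most $C(j+1)^D$ words of $V$, and its commutator with $V$ is supported in $B(y,j+3)$.

The next construction uses Gaussian time averaging, as do Chen, Kastoryano and Gilyén (2023) and Chen, Anshu and Nguyen (2025).

**Lemma 11 (Local test).** For every $\theta$ there are a site $y$ and an operator $Y$ with
$$\operatorname{res}_\theta(Y)\ge e^{-C\beta}\xi,\qquad\|Y\|\le e^{C\beta^2},\qquad d_r(Y)\le e^{C\beta^2-r/(C\beta)}.$$
Moreover, $\langle X_\theta,X_\theta\rangle\ge e^{-C\beta^2}\xi^2$.

*Proof.* Assume $\xi>0$ and put $X=X_\theta/\xi$. Its words have diameter at most two. Let $y$ belong to a word whose coefficient has magnitude one. Lemma 6 gives a word $A$ in $B(y,2)$ with $\|[X,A]\|_\rho\ge c_0$, where $c_0>0$ depends only on $D$.

Since $A(t)-A=i\int_0^t[G,A](t')\,dt'$, bounds (9) and (10) give
$$\|[X,A(t)-A]\|\le C\beta|t|e^{v|t|}.$$
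Let $B=\mathbb E\,A(t)$ for $t\sim\mathcal N(0,s^2)$, where $s=c/\beta$ and $c$ is small. Then $W=[X,B]$ satisfies $\|W\|_\rho\ge c_0/2$.

By (9) and (10), $\|W\|\le C$, $d_r(W)\le Ce^{-r/2}$ and $\|[G,W]\|\le C\beta$. Thus $\mu_W$ has mass at least $c_0^2/4$, and its first moment $\operatorname{Tr}(\rho W^\dagger[G,W])$ is at most $C\beta$. Jensen's inequality gives
$$\langle W,W\rangle=\int e^{-\nu/2}d\mu_W\ge e^{-C\beta}.$$

Completing the square,
$$B_\pm:=e^{\pm\operatorname{ad}/2}B=e^{1/(8s^2)}\,\mathbb E\big[e^{\mp it/(2s^2)}A(t)\big].$$
So $\|B_\pm\|\le e^{C\beta^2}$ and $d_r(B_\pm)\le e^{C\beta^2-r}$. Put $Y'=WB_--B_+W$. Then $\|Y'\|\le e^{C\beta^2}$ and $d_r(Y')\le e^{C\beta^2-r/2}$.

By (1), $\rho^{1/2}B=B_-\rho^{1/2}$ and $B\rho^{1/2}=\rho^{1/2}B_+$. Cyclicity of the trace gives
$$\langle X,Y'\rangle=\langle W,W\rangle\ge e^{-C\beta}.$$
Cauchy–Schwarz and $\langle Y',Y'\rangle\le\|Y'\|^2$ prove the last assertion of the lemma.

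Finally, set
$$Y=\psi(\operatorname{ad})^{-1}Y'=\int\frac{\pi}{2\cosh^2(\pi t)}\,Y'(t)\,dt.$$
The kernel is a probability density, so $\|Y\|\le\|Y'\|$. Lemma 1 gives $\operatorname{res}_\theta(Y)=\xi\langle X,Y'\rangle$.

For $|t|\le r/(4v)$, applying (9) to $E_{\lfloor r/2\rfloor}Y'$ gives $d_r(Y'(t))\le e^{C\beta^2-r/8}$. The remaining times have mass at most $2e^{-\pi r/(2v)}$. This proves the tail bound. ∎

*Proof of Theorem 3.* The first inequality in (4) follows from (2), (3) and Lemma 11.

For the second, apply Lemma 10 to $\theta-\theta^*$, with $y$ in the support of a known coefficient. That coordinate of $\theta-\theta^*$ is zero, so $|\lambda|\le C\beta^2\kappa^{-4}\xi$. Every coordinate within distance $L+1$ of $y$ therefore has magnitude at most $C\beta^3\kappa^{-4}L\xi$. By Assumption 2, this covers all coordinates.

For (5), take $y$ and $Y$ from Lemma 11, and $\lambda$ from Lemma 10 at this site. Since $\operatorname{res}_\theta=\operatorname{res}_{\theta-\lambda\theta^*}$, telescoping gives
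$$|\operatorname{res}_\theta(Y-E_\varrho Y)|\le C\beta^2\kappa^{-3}\xi\sum_{j\ge\varrho}(j+2)^{D+1}e^{C\beta^2-j/(C\beta)}.$$
For the stated $\varrho$, this is at most half of the lower bound on $\operatorname{res}_\theta(Y)$. The Pauli coefficients of $E_\varrho Y$ have $\ell_1$ norm at most $2^{|B(y,\varrho)|}\|Y\|$. Therefore
$$\xi\le e^{C\varrho^D}\max_{P\in\mathcal T_\varrho}|\operatorname{res}_\theta(P)|.$$
Combining this with (4) proves (5). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

Work on the events of Appendix A.2. Let $\mathsf P$ denote a quantity of the form $n^{C(1+\beta^2)}$, which may change between lines.

We first bound the energy. Let $\tau$ be the normalized trace. The sum of the two relative entropies between $\rho$ and the maximally mixed state is $-\operatorname{Tr}\rho G$, and one of them is $\log\tau(e^{-G})$. Since $e^{-x}\ge1-x+x^2/(2+|x|)$,
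$$-\operatorname{Tr}\rho G\ge\log\Big(1+\frac{\sigma^2\|g\|_2^2}{2+\|G\|}\Big)\ge n^{-C}. \tag{11}$$

**The direction.** Define $\mathsf R_{Y,I}=\operatorname{Tr}(\rho\,i[Y,\Gamma_I])$, with rows as in Theorem 2. Each entry is zero, or $\pm2$ times the expectation of a word of degree at most $3q-4$. Measuring each such word on fresh copies gives $\|\hat{\mathsf R}-\mathsf R\|\le\eta$ from $n^C\eta^{-2}\log(1/\delta)$ copies.

Let $v$ be a right singular vector of $\hat{\mathsf R}$ for its smallest singular value. Since $\mathsf R\theta^*=0$, we have $\|\mathsf Rv\|_2\le2\eta$. Theorem 2 gives $\operatorname{dist}(v,\mathbb Rg)\le2\eta/\alpha$.

Take $\eta=\varepsilon/\mathsf P$. Also estimate each $\operatorname{Tr}\rho\Gamma_I$ to accuracy $\eta$, and choose the sign of $v$ that makes the estimated $\operatorname{Tr}\rho H(v)$ negative. By (11), this sign is correct. This proves part 1.

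**The scale.** Write $G=c_*H_0$, where $H_0=\sigma\sqrt m\,H(g/\|g\|_2)$ and $c_*=\|g\|_2/\sqrt m\in[3/4,3/2]$. Let $\mu$ be the law of $\omega=\nu/c_*$ when $\nu\sim\frac1n\sum_j\mu_{\gamma_j}$. By (1), $\mu(\{-\omega\})=e^{-c_*\omega}\mu(\{\omega\})$. Hence
$$\Phi(c)=\int\omega\,e^{-c\omega/2-\omega^2/(2\Omega)}\,d\mu(\omega)$$
vanishes at $c_*$, for any $\Omega>0$.

Because $\sum_j(\gamma_jG\gamma_j-G)=-2qG$, the mean of $\mu$ is $-2q\operatorname{Tr}(\rho G)/(nc_*)$. By (11), $\int\omega^2d\mu\ge n^{-C}$.

With $\Omega=2eb\ell$, Lemma 7 gives $\int_{|\omega|>\Omega}\omega^2d\mu\le\Omega^2n^Ce^{-2\ell}$. For a suitable $\ell=O(\log n)$, at least half of the second moment thus lies in $[-\Omega,\Omega]$. Consequently,
$$-\Phi'(c)\ge\tfrac14n^{-C}e^{-3\Omega/2}\ge1/\mathsf P\qquad\text{for }c\in[1/2,2]. \tag{12}$$

Take $t\sim\mathcal N(0,1/\Omega)$ and a uniform index $j$. Completing the square and differentiating in $c$ gives
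$$\Phi(c)=\mathbb E\Big[w_c(t)\operatorname{Tr}\big(\rho\,\gamma_je^{itH_0}\gamma_je^{-itH_0}\big)\Big],\qquad w_c(t)=-2\,\partial_c\,e^{c^2\Omega/8+ic\Omega t/2}.$$
Both $w_c$ and $\partial_cw_c$ have second moment at most $\mathsf P$ on $[1/2,2]$.

Replace $H_0$ by $\sigma\sqrt m\,H(v)$, and estimate the trace by two Hadamard tests. The replacement biases $\Phi$ by at most $\mathsf P\|v-g/\|g\|_2\|_2$. A product formula implements the evolution to error $\varepsilon/\mathsf P$ in time polynomial in $\mathsf P$, $1/\varepsilon$ and $|t|$.

Let $\hat\Phi$ be the real part of the average over $N'$ samples, using the same samples for every $c$. Apply $\sup|f|\le|f(1/2)|+\int_{1/2}^2|f'|$ to $f=\hat\Phi-\mathbb E\hat\Phi$. This gives $\mathbb E\sup|f|\le\mathsf P/\sqrt{N'}$.

Run part 1 with accuracy $\varepsilon/\mathsf P$ and take $N'=\mathsf P\varepsilon^{-2}$, with large enough exponents. By (12) and Markov's inequality, with probability at least $0.9$ the function $\hat\Phi$ changes sign on $[1/2,2]$, and all its roots there are within $\varepsilon/(4\sqrt m)$ of $c_*$. Locate a root by bisection to the same accuracy.

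Let $\hat c$ be the median over $O(\log(1/\delta))$ repetitions. Then $\hat g=\hat c\sqrt m\,v$ has error at most $\varepsilon$. ∎

### B.2 Proof of Theorem 5

**Part 1.** Let $w\le C\varrho^D$ bound the size of a ball of radius $\varrho+1$. For a Pauli word $P$, multiply the outcomes on its support, and multiply by $3^{|P|}$ if all bases match $P$ and by zero otherwise. This is an unbiased estimate of $\operatorname{Tr}\rho P$ (Huang, Kueng and Preskill, 2020). By Hoeffding's inequality, $e^{Cw}\eta^{-2}\log(n/\delta)$ copies estimate every word of $\mathcal T_{\varrho+1}$ to accuracy $\eta$.

For $P\in\mathcal T_\varrho$ and $\|\theta\|_\infty\le\beta$, the empirical residual then has error at most $\Delta=C\beta w\eta$. Choose $\eta$ so that $\Delta=\varepsilon/(8KL)$, and solve
$$\theta\in\Theta,\qquad\|\theta\|_\infty\le\beta,\qquad|\widehat{\operatorname{res}}_\theta(P)|\le\Delta\quad(P\in\mathcal T_\varrho). \tag{13}$$
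The truth is feasible. Every feasible point has true residuals at most $2\Delta$, so (5) bounds its error by $\varepsilon$.

**Running time.** We split (13) into small programs. Put
$$R=\lceil CKLw\varrho\rceil,\qquad R'=R+2\varrho+2,\qquad T=\lceil\log_2(4\beta/\varepsilon)\rceil.$$
For a site $y$, keep only the tests in balls centered within distance $TR'$ of $y$, and the variables they involve. For the analysis, extend a solution by $\theta^*$ elsewhere. Let $u=\theta-\theta^*$, and let $M(t)$ be the largest $|u_a|$ within distance $t$ of $y$.

Fix $t\le(T-1)R'$. Let $f$ equal one up to distance $t$ from $y$ and decrease linearly to zero at distance $t+R$. Then $\theta^*+fu\in\Theta$. For a test $P$ in a ball centered at $z$,
$$|\operatorname{res}_{fu}(P)|\le f(z)|\operatorname{res}_u(P)|+|\operatorname{res}_{(f-f(z))u}(P)|\le2\Delta+\frac{Cw\varrho}{R}M(t+R').$$
By (5) and the choice of $R$,
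$$M(t)\le2KL\Delta+\tfrac12M(t+R').$$
Iterating gives $M(0)\le4KL\Delta+2^{1-T}\beta\le\varepsilon$.

Thus the program at $y$ recovers all coefficients touching $y$. For fixed $D,\beta,\kappa,L$, it has $\operatorname{polylog}(1/\varepsilon)$ variables and constraints. The $O(nN)$ cost of forming the empirical averages dominates.

**Part 2.** In (13), use only tests supported on at most three connected sites. Their residuals involve at most four qubits, and we may take $\Delta=C\beta\eta$. The operator $X_\theta$ is a combination of at most $Cn$ such tests. By (3) and (4), every feasible $\theta$ satisfies
$$e^{-C\beta^2}\xi^2\le\operatorname{res}_\theta(X_\theta)\le Cn\xi\Delta.$$
The second inequality in (4) then gives $\|\theta-\theta^*\|_\infty\le e^{C\beta^2}\kappa^{-4}Ln\eta$. Setting this equal to $\varepsilon$ and applying Hoeffding's inequality gives the stated number of copies. ∎
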